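\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\smax}{\mathop{\mathrm{max}^*}}
\newcommand{\smin}{\mathop{\mathrm{min}^*}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\pt}[1]{\pi(#1)}

\begin{document}

\title{Approximating Morphological Neural Networks with
Signed Max*-Sum Networks of Unlimited Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Morphological neural networks compute with maxima, sign changes and additions
of constants. The max-star (log-sum-exp) of two numbers exceeds their maximum
by at most $\ln 2$ and is the usual smooth substitute for it. We ask whether
networks with max-star nodes can imitate all morphological networks up to a
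bounded error, when their depth, width and weights may be chosen freely. With
one input they can, and the best bound is $\ln 2$. We prove that with three
inputs they cannot: the worst-case error on $[-R,R]^3$ tends to infinity with
$R$. With $n$ inputs the error is at least a constant times $\min(n,R)$,
although a single maximum of $n$ numbers costs at most $\ln n$. We also give a
construction with error $O(n\ln\ln(16+R/n))$. The linear lower bound is
therefore tight up to a doubly logarithmic factor, and this factor cannot be
replaced by a constant.
\end{abstract}

\section{Introduction}

Multiplications account for much of the hardware cost of a neural network, and
several node operations avoid them. The morphological perceptron uses max-sum
processing \cite{ritter}, and its signed version attaches a binary sign to each
connection \cite{sussner}. Iterative decoders use the closely related operation
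$\smax(u,v)=\ln(e^u+e^v)$ \cite{robertson}. Chang, Hamad and Chugg \cite{chang}
compared max-sum, signed max-sum and $\smax$-sum networks, and showed that all
three fail to be universal for the same reason: their derivatives lie in
$[-1,1]$.

Their comparison treats signs and $\smax$ as two separate extensions of the
morphological perceptron. Here we use both at once. For signed max-sum networks
the derivative bound is the only restriction, since they approximate every
function that is 1-Lipschitz in the maximum norm \cite{luo,fotopoulos}. Signed
$\smax$-sum networks obey the same bound, and each of their nodes is close to a
signed max-sum node. It is natural to expect the two families to be
interchangeable up to a small additive error, once the $\smax$ network is
allowed to be arbitrarily large. Our purpose is to decide whether this is so.

\begin{table}[t]
\centering
\caption{Worst-case error of the best signed $\smax$-sum network on $[-R,R]^n$}
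\label{tab:results}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Inputs & Lower bound & Upper bound\\
\hline
$n=1$ & $\ln 2-o(1)$ & $\ln 2$\\
fixed $n\ge3$ & $\frac12\ln\ln\ln R-2$ & $O(\ln\ln R)$\\
any $n\ge R$ & $cR$ & $R$\\
any $n\le R$ & $cn$ & $O(n\ln\ln(16+R/n))$
\end{tabular}
\end{table}

Earlier approximation theorems for log-sum-exp networks use multiplicative
weights and a temperature that tends to zero \cite{calafiore1,calafiore2}. They
replace each $k$-term maximum by $\smax$ at a cost of $\ln k$. In our setting
that substitution, applied to a grid interpolant, gives error
$O(n\ln(2+R/n))$. The closest lower bounds that we know concern a single
maximum. Epasto \emph{et al.} \cite{epasto} proved a logarithmic trade-off
between accuracy and smoothness. Samakhoana and Grimmer \cite{samakhoana}
showed that a convex function that is 1-smooth in the maximum norm differs from
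$\max(x_1,\dots,x_n)$ by at least $(0.407-o(1))\ln n$ somewhere. These bounds
are logarithmic in $n$ and do not grow with the input range. For networks of
maxima and minima we show that the loss is linear in $n$, and that it is
unbounded in the range even for $n=3$. Table~\ref{tab:results} collects the
results. We are not aware of an earlier treatment of this question.

Section II defines the networks and states the lemma behind the lower bounds.
The four theorems appear in Section III, and Section IV lists what remains
open. All proofs are in the appendices.

\section{Background}

Write $\smax(u_1,\dots,u_k)=\ln\sum_i e^{u_i}$ and
$\smin(u_1,\dots,u_k)=-\ln\sum_i e^{-u_i}$. A \emph{signed $\smax$-sum} node
computes
\begin{equation}\label{eq:node}
\smax\bigl(b,\ a_1(w_1+x_1),\ \dots,\ a_k(w_k+x_k)\bigr),
\end{equation}
where $b,w_i\in\R$ and $a_i\in\{-1,1\}$. With $\max$ in place of $\smax$, this
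is the signed max-sum node of \cite{chang}. Neither node has a separate
activation function. Unless stated otherwise, a \emph{network} is a layered,
single-output network of nodes \eqref{eq:node}, of any finite depth and width.

Let $\|\cdot\|$ be the maximum norm, and let $\Lip_n$ be the set of
$g:\R^n\to\R$ with $|g(x)-g(y)|\le\|x-y\|$. Every signed max-sum network lies
in $\Lip_n$. Conversely, $g\in\Lip_n$ is approximated on any cube by
$\max_v(g(v)-\|x-v\|)$, with $v$ ranging over a fine grid, and on the cube this
is a signed max-sum network \cite{luo,fotopoulos}.\footnote{The proof of
Theorem 2 in \cite{chang} places these networks in a small family of convex
functions. That step overlooks that a negated maximum is a minimum. The
statement of that theorem is unaffected.} Our question is thus about the
quantity
\begin{equation}
\Err(n,R)=\sup_{g\in\Lip_n}\ \inf_N\ \max_{\|x\|\le R}|N(x)-g(x)|,
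\end{equation}
where $N$ ranges over all networks with $n$ inputs. It is nondecreasing in $n$
and $R$, and constant approximants give $\Err(n,R)\le R$.

It is easier to work with trees. A \emph{formula} is a finite rooted tree whose
internal nodes compute $\smax$ or $\smin$. Each leaf $\tau$ computes
$w_\tau+\ell_\tau(x)$, where $w_\tau\in\R$ and $\ell_\tau$ is one of the linear
forms $0,\pm x_1,\dots,\pm x_n$. A network becomes a formula when shared nodes
are duplicated and all signs and weights are pushed to the leaves. Conversely,
a formula is a locally uniform limit of networks: write $\smin$ as a negated
$\smax$, pad the layers with one-input nodes, and send the unwanted weights and
biases to $-\infty$. Networks and formulas therefore approximate the same
functions.

Fix a formula $N$, and let $N_v$ be the function computed at node $v$. An input
$x$ defines a probability distribution on the children $c$ of $v$. It is
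$e^{N_c(x)-N_v(x)}$ at a $\smax$ node and $e^{N_v(x)-N_c(x)}$ at a $\smin$
node. Walk down from the root, using the probabilities of $x$ at $\smax$ nodes
and those of a second input $y$ at $\smin$ nodes. Let $\Pi_{xy}$ be the law of
the final leaf, and put $P_x=\Pi_{xx}$. Define the \emph{slack}
\begin{equation}
s(x,y)=\|x-y\|-N(x)+N(y),
\end{equation}
and write $D$ for relative entropy in nats. Our two main lower bounds come from
the next lemma, in which the size of the formula does not appear.

\begin{lemma}\label{lem:walk}
For every formula $N$ and all $x,y,z\in\R^n$,
\begin{align}
\nabla N(x)&=\sum_\tau P_x(\tau)\nabla\ell_\tau,\label{eq:grad}\\
e^{(N(x)-N(y))/2}&=\sum_\tau\sqrt{P_x(\tau)P_y(\tau)}\;
e^{\ell_\tau(x-y)/2},\label{eq:two}\\
D(\Pi_{xy}\,\|\,P_z)&\le 2e^{s(x,z)}+2e^{s(z,y)}-4.\label{eq:three}
\end{align}
\end{lemma}

Equation \eqref{eq:grad} is backpropagation, and the transition probabilities
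are the usual policies of an entropy-regularized game \cite{gaubert}. Giving
different inputs to the two kinds of node is the idea of Karchmer and Wigderson
\cite{kw}. Inequality \eqref{eq:three} is a martingale analogue of M\"uller's
$L\log L$ estimate for nonnegative Jacobians \cite{muller}, and we prove it by
Burkholder's method of biconvex functions \cite{burkholder}.

\section{Approximation Capabilities}

We begin with one input, where the two families are close. We then give two
different reasons why they separate in higher dimension, followed by a
construction that limits the separation.

\subsection{One Input}

Let $\rho(t)=1/(2\cosh^2t)$, which is a logistic probability density.

\begin{theorem}\label{thm:one}
A function on $[-R,R]$ is a uniform limit of single-input networks if and only
if it is the restriction of a convolution $g*\rho$ with $g\in\Lip_1$. Moreover,
$\Err(1,R)\le\ln2$ and $\Err(1,R)\to\ln2$ as $R\to\infty$.
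\end{theorem}

With one input, then, changing $\max$ to $\smax$ blurs the whole function class
exactly once, however many layers are used. The characterization is classical
circuit theory in new variables. After exponentiation, $\smax$ and $\smin$ are
series and parallel connections. The two directions of the proof are Bode's
gain-phase relation \cite{bode} and Foster's partial fraction synthesis
\cite{foster}.

\subsection{Many Inputs}

\begin{theorem}\label{thm:many}
There is an absolute constant $c>0$ such that $\Err(n,R)\ge c\min(n,R)$ for all
$n\ge1$ and $R>0$.
\end{theorem}

When $R\le n$, networks of unlimited size thus improve on constant functions by
at most a fixed factor in the worst case. For large $n$ and $R$ the hard target
is a maximum of minima of inputs, with all weights zero. It is built from a
linear code and its dual, as in code-based secret sharing \cite{massey}. The
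proof tests \eqref{eq:two} against a low-degree polynomial in inner products.
This adapts the lifting method of communication and monotone circuit complexity
\cite{sherstov,pitassi}. There the method bounds the cost of a computation,
while here it bounds the error at every size.

\subsection{Three Inputs}

Theorem~\ref{thm:many} leaves room for an error bound that depends only on $n$.
Our main result is that no such bound exists.

\begin{theorem}\label{thm:three}
For all $n\ge3$ and $R\ge16$,
\begin{equation}
\Err(n,R)\ge\tfrac12\ln\ln\ln R-2.
\end{equation}
Furthermore, there is a single $g\in\Lip_3$ for which the infimum over all
networks of the error on $[-R,R]^3$ tends to infinity with $R$.
\end{theorem}

Smoothness does not explain this. Convolving any $g\in\Lip_3$ with a wide
Gaussian changes it by a bounded amount and keeps it in $\Lip_3$. It also makes
$g$ real analytic, with any finite number of its higher derivatives uniformly
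small. The obstruction comes from the tree structure, through
\eqref{eq:three}.

The target tests whether an axis-parallel rectangle meets a fixed planar point
set. We use a variant of the van der Corput digit-reversal set, suggested by
the point-rectangle configurations with superlinearly many incidences in
\cite{basit,tomon}.

\subsection{A General Construction}

\begin{theorem}\label{thm:upper}
For all $n\ge1$, $R>0$ and every integer $b\ge1$,
\begin{equation}
\Err(n,R)\le(2n-1)\ln(b+1)+2^{1-b}R.
\end{equation}
In particular, $\Err(n,R)=O(n\ln\ln(16+R/n))$.
\end{theorem}

The dependence on $R$ is exponentially better than that of node-by-node
substitution. The network simulates a bitwise comparison of two inputs, one
coordinate after another, and is weighted so that matching bits cost little.

\subsection{Discussion}

An implementation can change the base of the logarithm, which replaces
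$\smax(u)$ by $T\smax(u/T)$ for a temperature $T>0$. The worst-case error on
$[-1,1]^n$ is then $T\,\Err(n,1/T)$. By Theorem~\ref{thm:many}, accuracy
$\epsilon<c$ requires $T\le\epsilon/(cn)$, whereas $T=\epsilon/\ln n$ suffices
for one maximum. By Theorem~\ref{thm:upper}, a temperature of order
$\epsilon/(n\ln\ln(16/\epsilon))$ is enough. Each fixed morphological network
is reproduced with error $O(T)$ by substitution. Theorem~\ref{thm:three} shows
that for three inputs no choice of architecture makes this rate uniform over
the targets.

\section{Conclusion}

Signed $\smax$-sum networks imitate signed max-sum networks to within $\ln2$
when there is one input, and to within no constant when there are three or
more. In every dimension the worst-case error is $\min(n,R)$ up to a factor
$O(\ln\ln(16+R/n))$. We have not decided whether $\Err(2,R)$ is bounded, and
for fixed $n\ge3$ a gap remains between $\ln\ln\ln R$ and $\ln\ln R$. The lower
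bounds are asymptotic: our constant $c$ is very small, and the bound in
Theorem~\ref{thm:three} is positive only for ranges far beyond practical use.

\appendices

\section{Proof of Lemma \ref{lem:walk}}

\begin{proof}
For a node $v$, let $A_x(v)$ be the product of the transition probabilities of
$x$ at the $\smax$ nodes on the path from the root to $v$. Let $B_x(v)$ be the
corresponding product at the $\smin$ nodes. On leaves, $\Pi_{xy}=A_xB_y$.

Each transition probability is the partial derivative of a node with respect to
its child, so \eqref{eq:grad} is the chain rule. Every edge from $v$ to $c$
contributes $e^{N_c(x)-N_v(x)}$ to $A_x/B_x$. The product telescopes to
\begin{equation}\label{eq:tele}
A_x(\tau)/B_x(\tau)=e^{w_\tau+\ell_\tau(x)-N(x)}.
\end{equation}
Hence, at a leaf $\tau$,
\[
\frac{\Pi_{xy}^2}{P_xP_y}=\frac{A_xB_y}{B_xA_y}
=e^{\ell_\tau(x-y)-N(x)+N(y)}.
\]
Taking square roots and using $\sum_\tau\Pi_{xy}(\tau)=1$ gives \eqref{eq:two}.

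For \eqref{eq:three}, run the walk that uses $z$ at every node, and follow the
ratios $\alpha=A_x/A_z$ and $\beta=B_y/B_z$. Both start at $1$. In a step from
a $\smax$ node, $\beta$ does not change, and the conditional mean of the new
$\alpha$ is the old $\alpha$. At a $\smin$ node the roles are exchanged. For
$\alpha,\beta>0$ put
\[
\Phi(\alpha,\beta)=\alpha^2+\beta^2-\alpha\beta\ln\frac{\alpha+\beta}{2}.
\]
This function is symmetric, and it is convex in each variable because
\[
\partial_\alpha^2\Phi=2-\frac{2\beta}{\alpha+\beta}
+\frac{\alpha\beta}{(\alpha+\beta)^2}\ge0.
\]
By Jensen's inequality at each step, the values at the final leaf satisfy
$\Ex\,\Phi(\alpha,\beta)\ge\Phi(1,1)=2$. Since $\Pi_{xy}=\alpha\beta P_z$ and
$\sqrt{\alpha\beta}\le(\alpha+\beta)/2$,
\begin{align*}
D(\Pi_{xy}\,\|\,P_z)&=\Ex[\alpha\beta\ln(\alpha\beta)]
\le2\,\Ex\Bigl[\alpha\beta\ln\frac{\alpha+\beta}2\Bigr]\\
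&\le2\,\Ex\alpha^2+2\,\Ex\beta^2-4.
\end{align*}
Finally, \eqref{eq:tele} gives
\begin{align*}
\Ex\alpha^2&=\sum_\tau P_x(\tau)e^{\ell_\tau(x-z)-N(x)+N(z)}\le e^{s(x,z)},\\
\Ex\beta^2&=\sum_\tau P_y(\tau)e^{\ell_\tau(z-y)-N(z)+N(y)}\le e^{s(z,y)}.
\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:one}}

\begin{proof}
We use the identity $(|\cdot|*\rho)(x)=\ln(2\cosh x)$. It holds because both
sides have second derivative $2\rho$ and equal $|x|+o(1)$ at infinity. At $x=0$
it says $\int|t|\rho(t)\,dt=\ln2$, so
\begin{equation}\label{eq:blur}
|g-g*\rho|\le\ln2\qquad(g\in\Lip_1).
\end{equation}

\emph{Necessity.} Every formula $N$ extends holomorphically to the strip
$|\mathrm{Im}\,z|<\pi/2$, with $|\mathrm{Im}\,N|<\pi/2$ there. This is true of
leaves and is preserved by negation. It is preserved by $\smax$ because the
open right half-plane is closed under addition.

The function $\mathrm{Im}\,N(x+iy)$ is bounded, harmonic and odd in $y$. It is
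therefore the Poisson integral of boundary values $\pm\frac\pi2h(x)$ on the
lines $y=\pm\frac\pi2$, with $|h|\le1$. The Poisson kernels of these lines are
$\cos y/(2\pi(\cosh x\mp\sin y))$. Differentiating in $y$ at $y=0$ and using
the Cauchy--Riemann equations gives $N'=h*\rho$. Thus $N=g*\rho$ for a
primitive $g\in\Lip_1$ of $h$. This form passes to uniform limits on $[-R,R]$,
by \eqref{eq:blur}, the Arzel\`a--Ascoli theorem and dominated convergence.

\emph{Sufficiency.} Every $g\in\Lip_1$ is a locally uniform limit of zigzag
functions
\[
C-\sum_{i=0}^m|x-a_i|+\sum_{i=1}^m|x-b_i|,
\]
with $a_0<b_1<a_1<\dots<b_m<a_m$. The convolutions with $\rho$ then converge
locally uniformly too, so we may assume that $g$ has this form. With
$\zeta=e^{2x}$ and some $C'>0$,
\[
e^{(g*\rho)(x)}=C'e^x\,
\frac{\prod_{i=1}^m(\zeta+e^{2b_i})}{\prod_{i=0}^m(\zeta+e^{2a_i})}
=\sum_{i=0}^m\frac{c_ie^x}{\zeta+e^{2a_i}}.
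\]
The residues $c_i$ are positive because the zeros and poles interlace. With
$w_i=\ln c_i-a_i$ we obtain the formula
\[
(g*\rho)(x)=\smax_i\bigl(w_i+\smin(x-a_i,\ a_i-x)\bigr).
\]

\emph{The constant.} Let $\epsilon=\sup_R\Err(1,R)$. By sufficiency and
\eqref{eq:blur}, $\epsilon\le\ln2$. For the converse, let $g$ be a
$2L$-periodic triangle wave with slope $1$ on $(0,L)$ and slope $-1$ on
$(L,2L)$. The compactness argument above gives $f=g_0*\rho$, with
$g_0\in\Lip_1$, such that $|f-g|\le\epsilon$ on $\R$. For an integer $k\ge1$
and $J=[-kL,kL]$,
\begin{align*}
2k(L-2\epsilon)&\le\int_Jf'g'\le\int_\R|\rho*(g'1_J)|\\
&\le2k\int_0^L|\rho*g'|+O(1).
\end{align*}
The last term is bounded in $k$ because $\rho$ has exponential tails. Hence
$L-2\epsilon\le\int_0^L|\rho*g'|$. On $(0,L)$,
\[
(\rho*g')(x)=\tanh x+\tanh(L-x)-1+O(e^{-2L}),
\]
and $\tanh x+\tanh(L-x)\ge\tanh L=1-O(e^{-2L})$. So the integral is
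$2\ln\cosh L-L+o(1)=L-2\ln2+o(1)$ as $L\to\infty$. This gives
$\epsilon\ge\ln2$.
\end{proof}

\section{Proof of Theorem \ref{thm:many}}

\begin{proof}
We first show that for all integers $k$ at least some $k_0\ge2$,
\begin{equation}\label{eq:linear}
\Err(40960k,\,9k)\ge(k-1)\ln2.
\end{equation}

\emph{The code.} Choose a uniformly random subspace
$C\subset\mathbb F_2^{120k+1}$ of dimension $60k$. A given nonzero vector lies
in $C\cup C^\perp$ with probability at most $2^{1-60k}$. The binary entropy of
$0.1$ is less than $0.47$, so for large $k$ fewer than $2^{57k}$ vectors have
weight at most $12k+1$. We may therefore fix $C$ so that both $C$ and $C^\perp$
have minimum distance greater than $12k+1$. Any $12k+1$ coordinates of a
uniform word of either code are then independent uniform bits.

Let $U=\{u:(1,u)\in C\}$ and $V=\{v:(1,v)\in C^\perp\}$. Cut $u$ and $v$ into
$10k$ blocks $u_j,v_j\in\mathbb F_2^{12}$. Any $k$ blocks of a uniform element
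of $U$, or of $V$, are independent and uniform. Also,
\begin{equation}\label{eq:odd}
\textstyle\sum_j\langle u_j,v_j\rangle=1\ \text{ in }\mathbb F_2
\qquad(u\in U,\ v\in V).
\end{equation}

\emph{The target.} Index the $40960k$ inputs by pairs $(j,a)$, with
$1\le j\le10k$ and $a\in\mathbb F_2^{12}$. Put $r=9k$ and
\[
g(x)=\max_{u\in U}\ \min_j\ x_{j,u_j}.
\]
Let $x^u$ equal $r$ at the coordinates $(j,u_j)$ and $0$ elsewhere. Let $y^v$
equal $-r$ at the coordinates $(j,a)$ with $\langle a,v_j\rangle=1$ and $0$
elsewhere. Then $g(x^u)=r$, and $g(y^v)=-r$ by \eqref{eq:odd}.

Suppose a formula $N$ has error $\epsilon$ on the cube of radius $r$. Define
\begin{align*}
\phi_\tau(u)&=\sqrt{P_{x^u}(\tau)}\;e^{(r-N(x^u))/2},\\
\psi_\tau(v)&=\sqrt{P_{y^v}(\tau)}\;e^{(r+N(y^v))/2}.
\end{align*}
Then $\sum_\tau\phi_\tau(u)^2\le e^\epsilon$ and
$\sum_\tau\psi_\tau(v)^2\le e^\epsilon$. If $\ell_\tau=x_{j,a}$, let
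\[
K_\tau=\{u:u_j=a\}\times\{v:\langle a,v_j\rangle=1\},
\]
and let $K_\tau=\emptyset$ for all other leaves. The value
$\ell_\tau(x^u-y^v)$ is $2r$ on $K_\tau$ and at most $r$ elsewhere. By
\eqref{eq:two} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:unity}
1=\sum_\tau\phi_\tau(u)\psi_\tau(v)1_{K_\tau}(u,v)+\Delta(u,v),
\end{equation}
where $0\le\Delta\le e^{\epsilon-r/2}\le64^{-k}e^\epsilon$.

\emph{The test function.} For a set $I$ of blocks, put
\[
\chi_I(u,v)=(-1)^{\sum_{j\in I}\langle u_j,v_j\rangle},\qquad
\Gamma=\sum_{|I|\le k}\chi_I.
\]
The sum has at most $(10e)^k\le32^k$ terms. Take $u\in U$ and $v\in V$
independent and uniform. For $|I|\le k$ we have $\Ex\chi_I=2^{-12|I|}$, so
$\Ex\Gamma\ge1$. For $|I|=k$ and any real functions $\phi$ and $\psi$,
\begin{equation}\label{eq:hadamard}
|\Ex[\phi(u)\psi(v)\chi_I]|\le64^{-k}\sqrt{\Ex\phi^2\,\Ex\psi^2}.
\end{equation}
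To see this, replace $\phi$ and $\psi$ by their conditional means given the
blocks in $I$, and use that a Hadamard matrix of order $2^{12k}$ has operator
norm $2^{6k}$.

If $\ell_\tau=x_{j,a}$, then $\chi_{\{j\}}=-1$ on $K_\tau$. The terms $I$ and
$I\cup\{j\}$ cancel there whenever $j\notin I$ and $|I|<k$, which leaves
\[
\Gamma=\sum_{|I|=k,\ j\notin I}\chi_I\qquad\text{on }K_\tau.
\]
Since $K_\tau$ is a product set, its indicator can be absorbed into $\phi$ and
$\psi$ in \eqref{eq:hadamard}. Multiply \eqref{eq:unity} by $\Gamma$, take
expectations, and apply Cauchy--Schwarz in $\tau$:
\[
1\le2^{-k}\sum_\tau\sqrt{\Ex\phi_\tau^2\,\Ex\psi_\tau^2}+2^{-k}e^\epsilon
\le2^{1-k}e^\epsilon.
\]
This proves \eqref{eq:linear}.

\emph{All $n$ and $R$.} Let $t=\min(n,R)$. If $t\ge40960k_0$, use
\eqref{eq:linear} with $k=\lfloor t/40960\rfloor$ and the monotonicity of
$\Err$. For smaller $t$ it suffices to show $\Err(1,R)\ge R/4$ when $R\le1$. By
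Theorem~\ref{thm:one}, a single-input network satisfies
$|N''|\le\int|\rho'|=1$. If it has error $\epsilon$ for the target $|x|$, then
\[
2R-4\epsilon\le N(R)+N(-R)-2N(0)\le R^2\le R.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:three}}

We first build the point set. Fix an integer $d\ge2$, and put $B=d+2$ and
$M=B^d$. An \emph{index} is a pair $\nu=(\omega,i)$ with
$\omega\in\{1,\dots,d\}^d$ and $1\le i\le d$. Define
\begin{align*}
p_\nu&=\sum_{j=1}^d\omega_jB^{d-j},&
\bar p_\nu&=\sum_{j<i}\omega_jB^{d-j}+(d+1)B^{d-i},\\
q_\nu&=\sum_{j>i}\omega_jB^{j-1},&
\bar q_\nu&=\sum_{j=1}^d\omega_jB^{j-1}.
\end{align*}
These are base-$B$ expansions of integers in $[0,M-1]$, with
$p_\nu<\bar p_\nu$ and $q_\nu<\bar q_\nu$. We call the points $(p_\nu,q_\nu)$
\emph{sites}.

A \emph{row} consists of the $d$ indices that share $i$ and all $\omega_j$ with
$j\ne i$. Along a row, $q_\nu$ and $\bar p_\nu$ are constant and the $p_\nu$
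are distinct. A \emph{column} consists of the $d$ indices that share $\omega$.
Along a column, $p_\nu$ and $\bar q_\nu$ are constant and the $q_\nu$ are
distinct. The rows partition the indices, and so do the columns.

\begin{lemma}\label{lem:empty}
For every index $\nu$, no site lies in
$(p_\nu,\bar p_\nu]\times(q_\nu,\bar q_\nu]$.
\end{lemma}

\begin{proof}
Let $\nu=(\omega,i)$, and suppose that the site of $\nu'=(\omega',i')$ lies in
this set. The $d$-digit expansions of $p_\nu$ and $\bar p_\nu$ share their
leading $i-1$ digits, so $p_{\nu'}$ shares them too. Thus $\omega'_j=\omega_j$
for $j<i$.

In the second coordinate, call the coefficient of $B^{j-1}$ digit $j$. Since
$q_\nu<q_{\nu'}\le\bar q_\nu$, digit $j$ of $q_{\nu'}$ is $\omega_j$ for $j>i$,
digit $i$ is at most $\omega_i$, and some digit $j\le i$ is nonzero. The last
fact forces $i'<i$. So digit $j$ of $q_{\nu'}$ is $\omega'_j$ for all $j\ge i$.
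Hence $\omega'_j=\omega_j$ for $j>i$, and $\omega'_i\le\omega_i$. It follows
that $p_{\nu'}\le p_\nu$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
It is enough to treat $n=3$. We may assume $\ln\ln\ln R>4$, since otherwise the
bound is trivial. Take $d=\lceil\sqrt{\ln R}\,\rceil$, so that $3M^2\le R$. The
target is
\begin{multline*}
g(x)=\min_\nu\max\{x_1-p_\nu,\ x_2-q_\nu,\\
x_3+2Mq_\nu,\ -x_3+2Mp_\nu\},
\end{multline*}
which lies in $\Lip_3$. Let $N$ be a formula with error $\epsilon$ on
$[-R,R]^3$.

\emph{Step 1: rectangles as inputs.} To a possibly degenerate rectangle
$S=[\xi,\xi']\times[\eta,\eta']\subset[-1,M]^2$ assign the height
$h(S)=M(\xi'+\eta')$ and the input
\[
\pt S=\bigl(\xi+h(S),\ \eta+h(S),\ M(\xi'-\eta')\bigr).
\]
Then $\|\pt S\|\le3M^2$, and
\begin{multline*}
g(\pt S)-h(S)=\min_\nu\max\{\xi-p_\nu,\ \eta-q_\nu,\\
2M(q_\nu-\eta'),\ 2M(p_\nu-\xi')\}.
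\end{multline*}
The inner maximum is nonpositive exactly when the site lies in $S$, and
negative exactly when it lies in the interior of $S$. Call $S$ \emph{critical}
if it contains a site and its interior contains none. For such $S$ we have
$g(\pt S)=h(S)$, and so
\begin{equation}\label{eq:critical}
|N(\pt S)-h(S)|\le\epsilon.
\end{equation}

Let $S$ and $S'$ be critical. Suppose that their lower left corners are within
$1$ in each coordinate, and that the upper right corner of $S$ is
coordinatewise at least that of $S'$. Then
$\|\pt S-\pt{S'}\|\le h(S)-h(S')+1$, and \eqref{eq:critical} gives
\begin{equation}\label{eq:slack}
s(\pt S,\pt{S'})\le2\epsilon+1.
\end{equation}

\emph{Step 2: each index has a cost.} For an index $\nu$, and for $t\in[0,1]$,
$\xi\in[-1,p_\nu]$ and $\eta\in[-1,q_\nu]$, put
\begin{align*}
X_\nu&=[p_\nu,\bar p_\nu+1]\times[q_\nu,\bar q_\nu+1],\\
Y_\nu&=\{p_\nu\}\times\{q_\nu\},\\
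H_\nu(\xi,t)&=[\xi,\bar p_\nu+t]\times[q_\nu,q_\nu+t],\\
V_\nu(\eta,t)&=[p_\nu,p_\nu+t]\times[\eta,\bar q_\nu+t].
\end{align*}
All four contain the site of $\nu$. The interior of $X_\nu$ contains no site by
Lemma~\ref{lem:empty}, and the other three interiors contain no integer point.
So all four are critical.

Write $\Pi_\nu=\Pi_{xy}$ for $x=\pt{X_\nu}$ and $y=\pt{Y_\nu}$. Let $z=\pt Z$,
where $Z$ is either $H_\nu(\xi,t)$ with $\xi\ge p_\nu-1$, or $V_\nu(\eta,t)$
with $\eta\ge q_\nu-1$. Then \eqref{eq:slack} applies to $(X_\nu,Z)$ and to
$(Z,Y_\nu)$. By \eqref{eq:three},
\[
D(\Pi_\nu\,\|\,P_z)\le4e^{2\epsilon+1}-4.
\]
For any nonempty set $L$ of leaves, the data processing inequality gives
$D(\Pi_\nu\,\|\,P_z)\ge\Pi_\nu(L)\ln(1/P_z(L))-\ln2$. Therefore
\begin{equation}\label{eq:delta}
\Pi_\nu(L)\ge\tfrac12\ \Longrightarrow\
P_z(L)\ge\delta:=\exp(-8e^{2\epsilon+1}).
\end{equation}

For $j=1,2$, let $L_j$ be the set of leaves whose linear form is not $+x_j$. By
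\eqref{eq:grad}, at every input $z$,
\begin{equation}\label{eq:defect}
1-\partial_jN(z)\ge P_z(L_j)\ge0.
\end{equation}
Every leaf lies in $L_1\cup L_2$. So each index is \emph{horizontal}, meaning
$\Pi_\nu(L_2)\ge\frac12$, or \emph{vertical}, meaning $\Pi_\nu(L_1)\ge\frac12$.
At least half of the indices are of one kind. Hence some row has at least $d/2$
horizontal indices, or some column has at least $d/2$ vertical indices.

\emph{Step 3: the costs add up.} Suppose there is such a row, and let $p^*$ be
its largest $p_\nu$. The expression for $H_\nu(\xi,t)$ is the same for all
$\nu$ in the row. It defines a critical rectangle $H(\xi,t)$ for every
$(\xi,t)\in\Omega=[-1,p^*]\times[0,1]$. Put $f(\xi,t)=N(\pt H)-h(H)$, so that
$|f|\le\epsilon$ on $\Omega$ by \eqref{eq:critical}. We have
\[
\partial_\xi\pt H=(1,0,0),\qquad\partial_t\pt H=(2M,2M,0),
\]
while $\partial_\xi h(H)=0$ and $\partial_th(H)=2M$. It follows that
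\begin{equation}\label{eq:div}
1-\partial_2N(\pt H)=\partial_\xi f-\frac1{2M}\,\partial_tf.
\end{equation}
The integral of the right side over $\Omega$ is at most
$2\epsilon+(p^*+1)\epsilon/M\le3\epsilon$. By \eqref{eq:delta} and
\eqref{eq:defect}, the left side is nonnegative on $\Omega$, and it is at least
$\delta$ on the unit square $[p_\nu-1,p_\nu]\times[0,1]$ of each horizontal
index in the row. These squares have disjoint interiors, so
\begin{equation}\label{eq:final}
d\delta/2\le3\epsilon.
\end{equation}

In the case of a column, let $q^*$ be its largest $q_\nu$, and use the
rectangles $V(\eta,t)$ on $[-1,q^*]\times[0,1]$. With $f=N(\pt V)-h(V)$,
identity \eqref{eq:div} becomes
$1-\partial_1N(\pt V)=\partial_\eta f-\partial_tf/(2M)$. The same integration
gives \eqref{eq:final}.

By \eqref{eq:final} and the choice of $d$,
\[
\tfrac12\ln\ln R\le\ln d\le\ln(6\epsilon)+8e^{2\epsilon+1}\le9e^{2\epsilon+1}.
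\]
Since $18e<e^4$, we conclude that $\epsilon\ge\frac12\ln\ln\ln R-2$.

\emph{A single target.} For each $k\ge1$, choose a function in $\Lip_3$ and a
cube on which every network has error at least $k$. Normalize the function to
vanish at the center of its cube. Translate the cubes so that the distance
between any two exceeds the sum of their radii. The resulting function on their
union is 1-Lipschitz, so it extends to some $g\in\Lip_3$. The class of networks
is invariant under translations and under adding constants. Hence every network
has error at least $k$ for $g$ on the $k$th cube.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Call a formula $F$ on $\R^m$ \emph{positive} if all its leaves have the form
$w+u_j$. Such an $F$ is nondecreasing and satisfies $F(u+t\mathbf1)=F(u)+t$.
For $\lambda\ge1$, call a pair $(A,B)$ of finite subsets of $\R^m$
\emph{$\lambda$-separated} if some positive formula has $F\ge0$ on $A$ and
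$F\le2\ln\lambda$ on $B$. This holds trivially if $A$ or $B$ is empty.

\begin{lemma}\label{lem:merge}
Suppose that $(A_i,B_i)$ is $\lambda$-separated and $(A_i,B_{1-i})$ is
$\mu$-separated for $i=0,1$. Then $(A_0\cup A_1,\,B_0\cup B_1)$ is
$(\lambda+\mu)$-separated.
\end{lemma}

\begin{proof}
Let $F_{ij}$ be the formula for $(A_i,B_j)$, and let
$\theta=\lambda/(\lambda+\mu)$. Put
\[
F_i=\smin\bigl(F_{ii}-\ln\theta,\ F_{i,1-i}-\ln(1-\theta)\bigr)
\]
and $F=\smax(F_0,F_1)$. On $A_i$ we have $e^{-F_i}\le\theta+(1-\theta)=1$, so
$F\ge0$. On $B_j$,
\[
e^F=e^{F_j}+e^{F_{1-j}}\le\frac{\lambda^2}{\theta}+\frac{\mu^2}{1-\theta}
=(\lambda+\mu)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $m=2n$, $\eta=2^{2-b}R$ and $G=\{-2R+k\eta:k=0,\dots,2^b-1\}$. Call subsets
$A,B\subset G^m$ a \emph{$j$-pair} if for all $u\in A$ and $v\in B$ there is an
$i\le j$ with $u_i\ge v_i$. We claim that every $j$-pair is
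$\lambda_j$-separated, where $\lambda_j=(b+1)^{j-1}$.

For $j=1$, take $F$ to be $u_1$ minus its minimum on $A$. Now let $j>1$, and
assume the claim for $j-1$. We show by induction on $k$ that a $j$-pair is
$(1+k\lambda_{j-1})$-separated if coordinate $j$ takes at most $2^k$ values on
$A\cup B$. For $k=0$, use $u_j$ minus a constant.

For $k>0$, split these values into a lower and an upper group of at most
$2^{k-1}$ values each. Split $A=A_0\cup A_1$ and $B=B_0\cup B_1$ accordingly,
with subscript $0$ for the lower group. By induction, $(A_0,B_0)$ and
$(A_1,B_1)$ are $(1+(k-1)\lambda_{j-1})$-separated. The pair $(A_1,B_0)$ is
$1$-separated by $u_j$ minus a constant. The pair $(A_0,B_1)$ is a
$(j-1)$-pair, because $u_j<v_j$ on it. Lemma~\ref{lem:merge} with
$\mu=\lambda_{j-1}$ completes the induction on $k$. Taking $k=b$ proves the
claim, since $1+b\lambda_{j-1}\le\lambda_j$.

Let $g\in\Lip_n$, and assume $g(0)=0$ after subtracting a constant. For
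$\|x\|\le R$ put
\[
u(x)=(x,-x)-g(x)\mathbf1\in[-2R,2R]^m.
\]
Round each coordinate down to $G$ to obtain $\hat u(x)$, so that
$\hat u(x)\le u(x)\le\hat u(x)+\eta\mathbf1$. For any $x$ and $y$ in the cube,
\[
\max_i\bigl(u_i(x)-u_i(y)\bigr)=\|x-y\|-g(x)+g(y)\ge0.
\]
Rounding preserves weak inequalities. So $A=B=\{\hat u(x):\|x\|\le R\}$ is an
$m$-pair, and some positive formula has $0\le F\le2\ln\lambda_m$ on this set.
Consequently
\[
F(x,-x)-g(x)=F(u(x))\in[0,\ 2\ln\lambda_m+\eta].
\]
The formula $F(x,-x)-\ln\lambda_m-\eta/2$ thus has error at most
$(2n-1)\ln(b+1)+2^{1-b}R$. The second statement of the theorem follows by
taking $b=\lceil\log_2(1+R/n)\rceil$.
\end{proof}

\end{document}
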